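# Prescribed-Time Nash Equilibrium Seeking under Dwell-Time Switching: The Exact Network Condition for Regular Finite-Dimensional Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study when players on a switching digraph with a dwell time can reach a Nash equilibrium (NE) exactly at a prescribed time. We introduce a *gather–broadcast* condition: each player must be reached before the deadline by a time-respecting path from a player who, within a single graph, hears from everyone directly or through relays. The condition can hold with one switch and two acyclic graphs.

Under this condition, one algorithm meets the deadline with bounded $C^\infty$ inputs in every game that has an NE, costs convex in the players' own actions, and locally Hölder partial gradients. Monotonicity is not needed. The algorithm is a distributed exhaustive search with accumulating sampling instants. It uses a lower bound on the dwell time, but no knowledge of the graphs or of the game's constants. When the condition fails, every *regular* algorithm fails on some smooth strongly monotone game. Regular means deterministic, with bounded finite-dimensional memory that propagates Hölder continuously from one switching time to the next and to the final action. We also show that, if no graph is strongly connected, algorithms that access the costs by pointwise evaluation must probe some disc densely. This disproves the jointly connected case of a theorem stated by Feng and Hu.

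**Index Terms**—Noncooperative game, NE seeking, prescribed-time convergence, switching digraphs, communication complexity.

## I. Introduction

In a networked game, each cost depends on all actions, but each player knows only its own cost and hears only its neighbors. Feng and Hu [1] asked that the players reach an NE exactly at a time $T$ chosen in advance, without knowing the constants of the graph or the game. They treated strongly monotone Lipschitz games on a fixed connected undirected graph [1, Theorem 3]. They stated the same conclusion for jointly connected undirected graphs that switch with a dwell time [1, Theorem 4].

*Related literature:* Consensus-based gradient play converges asymptotically on connected graphs [2], [3], and infinite-horizon results extend to jointly strongly connected networks [4]. Fixed-time dynamics for potential and strongly monotone games appear in [5], and later prescribed-time designs in [6]–[8]. The most recent of these handle private constraints [7] and shared constraints [8]. Both assume strong monotonicity and a fixed connected undirected graph. Lower bounds on communication are known for smooth real-valued protocols [9], approximate fixed points [10], and multiparty pointer jumping [11].

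*Research gap:* A dwell time allows only finitely many switches before $T$. When $[0,T)$ is stretched to an infinite horizon, the last graph stays active forever, and joint connectivity is lost. The proof of [1, Theorem 4] divides by the smallest algebraic connectivity of the individual graphs, which is zero if one of them is disconnected. Corollary 2 below shows that the statement itself fails. To our knowledge, the networks on which the deadline can be met have not been identified.

The contributions are as follows.

- Theorem 1 gives prescribed-time convergence under the gather–broadcast condition, for convex games with an NE and locally Hölder partial gradients. Compared with [1, Theorem 3], it drops monotonicity, the global Lipschitz bound, symmetric links, and the need for any graph to be strongly connected. The price is an exhaustive search and, for switching graphs, a known dwell-time bound.
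- Theorem 2 shows that the condition is necessary for regular algorithms, for every number of players and all action dimensions. This holds even if the network is known and communication within each graph is unlimited. The proof embeds the pointer-jumping problem of Viola and Wigderson [11] in a nearly quadratic game.
- Theorem 3 shows that, without a strongly connected graph, deterministic algorithms based on pointwise evaluation cannot avoid a dense search, whatever their memory.

Section II gives preliminaries and Section III formulates the problem. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $I_n$ for the identity matrix, $1_n$ for the all-ones vector, and $[b]=\{0,\dots,b-1\}$. A *$D$-disc* is a nonempty open ball in a $D$-dimensional affine subspace.

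### B. Convex Analysis

A map $F$ is *$\mu$-strongly monotone* if $(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2$ for all $x,y$. It is *locally Hölder* if on each bounded set $\|F(x)-F(y)\|\le L\|x-y\|^\beta$ for some $L,\beta>0$.

### C. Graph Theory

The players form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. An edge $(j,i)$ means that $i$ hears $j$, and $\mathcal N_i(t)$ is the set of players that $i$ hears at time $t$.

As in [1], switching has a dwell time $\tau>0$. Thus there are times $0=t_0<\dots<t_K=T$ such that a fixed digraph $\mathcal G_k$ is active on the *epoch* $[t_{k-1},t_k)$. Every epoch except possibly the last has length at least $\tau$.

Let $\mathcal A_k(i)$ consist of $i$ and all players with a directed path to $i$ in $\mathcal G_k$. Define $W_0=\emptyset$ and

$$
W_k=\{i:\ \mathcal A_k(i)=\mathcal V\ \text{ or }\ \mathcal A_k(i)\cap W_{k-1}\ne\emptyset\}.\tag{1}
$$

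**Assumption 1 (gather–broadcast).** $W_K=\mathcal V$.

**Remark 1.** For a fixed digraph, Assumption 1 is strong connectivity. For undirected switching graphs, it says that at least one $\mathcal G_k$ is connected. For switching digraphs, it can hold although every $\mathcal G_k$ is acyclic (Example 1).

## III. Problem Formulation

### A. Noncooperative Game over Networks

Player $i$ has an action $x_i\in\mathbb R^{n_i}$ and a cost $J_i:\mathbb R^n\to\mathbb R$, where $n=\sum_i n_i$. For $S\subseteq\mathcal V$, put $n_S=\sum_{i\in S}n_i$. A profile $x^*$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$. The pseudo-gradient is $F=\operatorname{col}(\nabla_1J_1,\dots,\nabla_NJ_N)$.

**Assumption 2.** Each $J_i$ is convex and differentiable in $x_i$, the map $F$ is locally Hölder, and an NE exists.

Under this assumption, the NEs are exactly the zeros of $F$.

The lower bounds use a much smaller class. Let $M=I_n+1_n1_n^\top$, and let $\mathcal J$ consist of the games

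$$
J_i(x)=\tfrac12x^\top Mx+\varphi_i(x),\qquad \sup_x\|\nabla^2\varphi_i(x)\|<\frac1{2\sqrt N},\tag{2}
$$

where each $\varphi_i$ is $C^\infty$ with compact support in the open unit ball. For these games $\|DF-M\|\le1/2$. Hence $F$ is $\frac12$-strongly monotone and $(n+2)$-Lipschitz, and each $J_i$ is strongly convex. All the game assumptions of [1] hold. The unique NE lies in the open unit ball, because $F(x)=Mx\neq0$ outside it.

### B. Main Objective

**Problem 1.** For $\dot x_i=u_i$, design inputs such that, from every initial profile, $x(t)=x^*$ for all $t\ge T$, where $x^*$ is an NE. Player $i$ may use its own cost, the time, and the messages it receives.

The players know $n_1,\dots,n_N$, as they must in [1] to store an estimate of the whole profile.

A necessity theorem has to restrict memory, since otherwise players could store and forward entire cost functions. It also has to exclude encoding a function in the digits of one real number. In the following definition, $s_i^k$ is everything player $i$ carries out of epoch $k$.

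**Definition 1.** Fix the network and the initial states. A deterministic algorithm is *regular* if there are $d\in\mathbb N$, $C\ge1$ and $\alpha\in(0,1]$ such that its memories $s_i^k(J)$, for $J\in\mathcal J$, satisfy the following.

1. The vector $s_i^0$ is independent of $J$, and $s_i^K=x_i(T)$. For $k<K$, we have $s_i^k\in\mathbb R^d$ and $\|s_i^k\|\le C$.
2. If $1\le k\le K$ and $J_j=J'_j$ for all $j\in\mathcal A_k(i)$, then

$$
\|s_i^k(J)-s_i^k(J')\|\le C\max_{j\in\mathcal A_k(i)}\|s_j^{k-1}(J)-s_j^{k-1}(J')\|^\alpha.\tag{3}
$$

It is a *$B$-bit algorithm*, with $B\ge 1$, if in addition $s_i^k\in\{0,1\}^B$ for $k<K$.

**Remark 2.** Definition 1 places no limit on computation or communication within an epoch, and it does not require continuity in the costs. It also permits singular gains.

For example, consider a distributed differential equation $\dot s=(T-t)^{-1}f(t,s)$ whose state includes the actions. Suppose that, uniformly over $\mathcal J$, the map $f$ is $\Lambda$-Lipschitz in $s$, the states at the switching times are bounded, and $\|u_i\|\le U$. Grönwall's inequality on the subsystem $\mathcal A_k(i)$ gives (3) for $k<K$. In the last epoch, a memory difference $\Delta$ changes $x_i(T)$ by at most $C'\Delta(T-t)^{-\Lambda}+2U(T-t)$, for any $t\in[t_{K-1},T)$. Taking $T-t$ proportional to $\Delta^{1/(1+\Lambda)}$ gives (3).

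## IV. Prescribed-Time Distributed NE Seeking

### A. Design under the Gather–Broadcast Condition

A player who hears nobody cannot react to the others. All players therefore test a common list of profiles that is fixed in advance. Exhaustive testing is familiar from uncoupled learning [12], and the ordering below is in the spirit of space-filling methods in global optimization [13].

Enumerate the closed unit cubes of $\mathbb R^n$ with integer corners, and call them the cubes of level $0$. Halving all sides of a cube gives $2^n$ children, taken in a fixed order. This orders the cubes of each level lexicographically. For $m\ge1$, let $\mathcal L_m$ be the ordered list of the centers of the level-$m$ cubes in the first $m$ unit cubes. Player $i$ *accepts* $q\in\mathcal L_m$ if

$$
\|\nabla_iJ_i(q)\|\le 1/m.
$$

Let $y^m$ be the first point of $\mathcal L_m$ that all players accept.

**Lemma 1.** Under Assumption 2, $y^m$ exists for all large $m$ and converges to an NE $x^\dagger$.

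*Proof.* Let $E_0$ be the first unit cube containing an NE, and let $E_{r+1}$ be the first child of $E_r$ containing an NE. These cubes shrink to a point $x^\dagger$, and $F(x^\dagger)=0$ by continuity.

At the center of $E_m$ we have $\|F\|\le L(\sqrt n\,2^{-m})^\beta$ for some fixed $L,\beta>0$. For large $m$, this center belongs to $\mathcal L_m$ and everyone accepts it. So $y^m$ exists and comes no later in the list.

Fix $r$. The finitely many level-$r$ cubes preceding $E_r$ contain no NE. By compactness, $\max_i\|\nabla_iJ_i\|$ is bounded away from zero on their union. For large $m$, none of their points is accepted by everyone. Thus $y^m\in E_r$ for all large $m$, which proves convergence. ∎

***Prescribed-time distributed NE seeking design.*** Define the *checkpoints*

$$
c_0=0,\qquad c_{\ell+1}=c_\ell+\min\{\tau,(T-c_\ell)/2\}.
$$

They increase to $T$. Between $c_\ell$ and $c_{\ell+1}$, messages are exchanged at the instants

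$$
c_{\ell+1}-(c_{\ell+1}-c_\ell)e^{-s},\qquad s=1,2,\dots
$$

This samples the time transformation of [1]. Accumulating sampling instants are a known device in prescribed-time design; see [6].

Each player has a register $p_i$, initially empty. Between consecutive checkpoints, the players run passes $m=1,2,\dots$, and pass $m$ tests the points of $\mathcal L_m$ in order.

1. **Test.** To test $q$, player $i$ sets $S_i=\{i\}$ if it accepts $q$, and $S_i=\emptyset$ otherwise. At each of the next $N-1$ exchange instants it updates
$$S_i\leftarrow S_i\cup\bigcup_{j\in\mathcal N_i(t)}S_j.$$
It *certifies* $q$ if $S_i=\mathcal V$ at the end.
2. **Select.** After pass $m$, player $i$ overwrites its candidate with $y_i^m$, the first point it certified in that pass. The candidate is empty if it certified none.
3. **Store.** At the checkpoint, if the candidates are eventually nonempty and converge, an empty $p_i$ is set to their limit. The test data are then cleared.
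4. **Forward.** At every exchange instant, an empty $p_i$ copies the register of the lowest-numbered neighbor whose register is nonempty, if there is one.
5. **Steer.** The input is zero until the time $\theta_i$ at which $p_i$ is filled. Afterwards,
$$
u_i(t)=\zeta'\!\left(\frac{t-\theta_i}{T-\theta_i}\right)\frac{(p_i)_i-x_i(0)}{T-\theta_i}.\tag{4}
$$
Here $(p_i)_i$ is the $i$th block of $p_i$. The function $\zeta$ is fixed and $C^\infty$, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$.

**Theorem 1.** Under Assumptions 1 and 2, every register equals $x^\dagger$ from some time before $T$. For every initial profile, $x(t)=x^\dagger$ for all $t\ge T$. Each input is $C^\infty$ and bounded on $[0,\infty)$, and it vanishes on $[T,\infty)$.

*Proof.* Consider a checkpoint $c\in(t_{k-1},t_k]$. All but finitely many of the passes leading to $c$ take place under $\mathcal G_k$. In those passes, a test ends with $S_i$ equal to the set of players in $\mathcal A_k(i)$ who accept the point, since shortest paths have at most $N-1$ edges.

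If $\mathcal A_k(i)\ne\mathcal V$, the candidates of player $i$ are therefore eventually empty. If $\mathcal A_k(i)=\mathcal V$, then $y_i^m=y^m$ for large $m$, and the candidates converge to $x^\dagger$ by Lemma 1. So Step 3 stores only $x^\dagger$, and Step 4 copies only $x^\dagger$.

Each interval $(t_{k-1},t_k]$ contains a checkpoint. For $k<K$, this holds because checkpoints are at most $\tau$ apart. For $k=K$, it holds because they increase to $T$.

We claim that all registers in $W_k$ are filled by the time of any such checkpoint $c$. Assume the claim for $k-1$, and let $i\in W_k$. If $\mathcal A_k(i)=\mathcal V$, Step 3 applies. Otherwise, $\mathcal G_k$ has a path from $W_{k-1}$ to $i$. There are infinitely many exchanges in $(t_{k-1},c)$, so Step 4 fills every register on this path. The claim follows by induction.

Since $W_K=\mathcal V$ and all checkpoints precede $T$, we have $\theta_i<T$ for every $i$. Integrating (4) gives

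$$
x_i(t)=x_i(0)+\zeta\!\left(\frac{t-\theta_i}{T-\theta_i}\right)\big(x_i^\dagger-x_i(0)\big),
$$

which proves the remaining assertions. ∎

**Proposition 1.** The design is regular on every network of Section II-C.

*Proof.* Take the memory at $t_k$ after any checkpoint update, and before any exchange, at that time. The test data then range over a finite set, because only finitely many exchanges have occurred since the last checkpoint. Encode them as an integer.

By the preceding proof, whether and when $p_i$ is filled depends only on the network. On $\mathcal J$, a filled register lies in the unit ball, and $x_i$ is a fixed affine function of it. So the integer and $p_i$ form a bounded finite-dimensional memory, and $x_i(T)$ is bounded too.

We check (3) with $\alpha=1$. If $\mathcal A_k(i)=\mathcal V$, then $J=J'$. If some incoming integers in $\mathcal A_k(i)$ differ, then (3) follows from boundedness, for $C$ large enough. In the remaining case, the outgoing integers agree. No player in $\mathcal A_k(i)$ fills its register by Step 3 during this epoch, so a nonempty $p_i$ is a copy of an incoming register in $\mathcal A_k(i)$. This gives (3). ∎

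**Remark 3.** The bound $\tau$ serves only to put a checkpoint in each epoch. If the last graph is strongly connected, and in particular on the fixed graphs of [1], any value of $\tau$ works. Pass $m$ tests $m2^{nm}$ points, so the design is not computationally efficient. Section IV-C shows why some dense search is needed.

### B. Necessity of the Gather–Broadcast Condition

Outside the sets $W_k$, each memory update misses at least one player's cost, although it may depend on all the others. We hide one layer of a pointer-jumping problem in each missing cost.

A *tree* with $H$ layers and arity $b\ge2$ consists of maps

$$
\pi_h:[b]^{h-1}\to[b]\quad(h<H),\qquad \pi_H:[b]^{H-1}\to\{0,1\}.
$$

Its *path* is given by $a_h=\pi_h(a_1,\dots,a_{h-1})$, and its *value* is $a_H$. In a *protocol*, speakers $1,\dots,H$ speak once each, in that order. Speaker $h$ sees the earlier messages and every layer except $\pi_h$.

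The next lemma, and the method of eliminating speakers while passing to many trees, are due to Viola and Wigderson [11]. We prove the version that we need.

**Lemma 2.** Let $B\ge1$ be an integer and $b\ge2^{H+8}HB$. There is no deterministic protocol with messages of $B$ bits in which speaker $H$ always announces the value.

*Proof.* An *$(h,m,c,\gamma)$-scheme* is a protocol for speakers $h,\dots,H$ on $m$ independent, uniformly random trees with layers $h,\dots,H$. Speaker $g$ misses layer $g$ of every tree. Each speaker before $H$ has at most $2^{cm}$ possible messages. Speaker $H$ announces all $m$ values correctly with probability at least $2^{-\gamma m}$.

A protocol as in the statement is a $(1,1,B,0)$-scheme. Every scheme with $h=H$ has $\gamma\ge1$, since its only speaker must guess $m$ unseen bits.

Put $R=2^HHB$, so that $R/b\le2^{-8}$. We show that a scheme with $h<H$, $\gamma\le1$ and $1\le c\le R$ yields an

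$$
(h+1,\ m',\ 2c,\ 2\gamma+4c/R)\text{-scheme for some } m'\ge1.\tag{5}
$$

The input consists of $m$ root pointers and the collection $Y$ of the $mb$ subtrees below the roots. Run the scheme $R$ times, with the same $Y$ and independent root pointers. By Jensen's inequality, all runs succeed with probability at least $2^{-\gamma mR}$.

The message of speaker $h$ depends only on $Y$, so it is the same in all runs. By the pigeonhole principle, it can be replaced by a constant in such a way that all runs still succeed with probability at least

$$
p=2^{-\gamma mR-cm}\ge2^{-2mR}.
$$

Reveal the $mR$ root pointers one at a time. Each selects an already selected subtree with conditional probability at most $R/b$. So the probability that at least half of them do so is at most

$$
2^{mR}(R/b)^{mR/2}\le2^{-3mR}\le p/2.
$$

We can therefore fix pointers that select $m'\ge mR/2$ distinct subtrees and give success probability at least $p/2$. By averaging, we can also fix the unselected subtrees without lowering this probability.

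Speakers $h+1,\dots,H$ now simulate all $R$ runs, treating the $m'$ selected subtrees as their input. Each speaker before $H$ needs at most $2^{cmR}\le2^{2cm'}$ messages. If all runs succeed, speaker $H$ obtains all $m'$ values. Finally,

$$
\gamma mR+cm+1\le(2\gamma+4c/R)m',
$$

which proves (5).

After $r\le H-1$ steps, we have $c=2^rB\le R$ and $\gamma=r2^{r+1}B/R<1$. Thus every step is permitted, and the last one gives a scheme with $h=H$ and $\gamma<1$. This is a contradiction. ∎

**Theorem 2.** Suppose that Assumption 1 fails, and let $i_0\notin W_K$.

1. Every regular algorithm has $x_{i_0}(T)\ne x^*_{i_0}$ for some game in $\mathcal J$.
2. Every $B$-bit algorithm has $\|x_{i_0}(T)-x^*_{i_0}\|\ge cB^{-NK}$ for some game in $\mathcal J$, where $c>0$ depends only on $n$, $N$ and $K$.

*Proof.* *Step 1: the speakers.* List all pairs $(i,k)$ with $1\le k<K$ and $i\notin W_k$ in order of increasing $k$, and append $(i_0,K)$. Let $H\le NK$ be the length of the list. By (1), each listed pair satisfies

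$$
\mathcal A_k(i)\ne\mathcal V,\qquad \mathcal A_k(i)\cap W_{k-1}=\emptyset.\tag{6}
$$

For the $h$th pair, choose a player $l_h\notin\mathcal A_k(i)$.

*Step 2: placing the tree in the action space.* Let $e_l\in\mathbb R^n$ be the unit vector of the first coordinate of player $l$. Put $v_l=M^{-1}e_l$ and $\kappa=1/(n+1)$. Since $M^{-1}=I_n-\kappa1_n1_n^\top$, we have $\|v_l\|\le1$ and $|e_{i_0}^\top v_l|\ge\kappa$.

Let $0<\eta<\kappa/16$ be a constant to be fixed in Step 3, and put $\lambda=\eta/b$. For a word $w\in[b]^h$, define

$$
P(w)=\sum_{g=1}^h\lambda^g w_g\,v_{l_g}.
$$

For $h\ge0$ we have $\sum_{g>h}b\lambda^g\le2\eta\lambda^h$. Hence every extension $w'$ of $w\in[b]^h$ satisfies

$$
\|P(w')-P(w)\|\le2\eta\lambda^h<\kappa\lambda^h/8.\tag{7}
$$

If two words $w,\tilde w\in[b]^h$ first differ at position $g$, then

$$
|e_{i_0}^\top(P(w)-P(\tilde w))|\ge(\kappa-2\eta)\lambda^g\ge\kappa\lambda^h/2.\tag{8}
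$$

*Step 3: the games.* Fix $\chi\in C^\infty(\mathbb R^n)$ with $\chi(y)=1$ for $\|y\|\le\kappa/8$ and $\chi(y)=0$ for $\|y\|\ge\kappa/5$. Given a tree, define

$$
\psi_h(x)=\lambda^h\sum_{w\in[b]^{h-1}}\pi_h(w)\,\chi\!\left(\frac{x-P(w)}{\lambda^{h-1}}\right)e_{l_h}^\top(x-P(w)),
\qquad
\varphi_i=-\sum_{h:\,l_h=i}\psi_h.
$$

By (8), the terms of $\psi_h$ have disjoint supports. By (7) applied to the empty word, these supports lie in the open unit ball. The Hessian of each term has norm at most $C_\chi b\lambda^h/\lambda^{h-1}=C_\chi\eta$, where $C_\chi$ depends only on $\chi$. Fix $\eta$, independently of $b$, so that $NKC_\chi\eta<1/(2\sqrt N)$. Then (2) defines a game in $\mathcal J$, and layer $h$ enters only the cost of player $l_h$.

Let $a=(a_1,\dots,a_H)$ be the path of the tree. By (7), the cutoff in $\psi_h$ centered at $P(a_1,\dots,a_{h-1})$ equals one near $P(a)$. The other terms of $\psi_h$ vanish there. Therefore

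$$
F(P(a))=MP(a)-\sum_{h=1}^H\lambda^ha_he_{l_h}=0,
$$

so $x^*=P(a)$. By (8), any approximation of $x^*_{i_0}$ with error less than $\kappa\lambda^H/4$ determines $a$, and hence the value of the tree.

*Step 4: proof of 2).* Let speaker $h$ act for the $h$th pair $(i,k)$. Since $l_h\notin\mathcal A_k(i)$, it knows all costs in $\mathcal A_k(i)$. By (6), each $s_j^{k-1}$ with $j\in\mathcal A_k(i)$ is either an initial memory or has been announced by an earlier speaker. By (3), these data determine $s_i^k$, which the speaker announces. The last speaker obtains $x_{i_0}(T)$.

Take $b=2^{H+8}HB$. If the error were less than $\kappa\lambda^H/4$ for every tree, the last speaker would always know the value, contrary to Lemma 2. So some game has error at least $\kappa(\eta/b)^H/4\ge cB^{-NK}$.

*Step 5: proof of 1).* Suppose that a regular algorithm has $x_{i_0}(T)=x^*_{i_0}$ on all of $\mathcal J$. For $0<\delta\le1$, fix a $\delta$-net of the ball of radius $C$ in $\mathbb R^d$ with at most $(3C/\delta)^d$ points. Define

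$$
\delta_0=0,\qquad\delta_k=C(2\delta_{k-1})^\alpha+\delta.
$$

We let the speaker for $(i,k)$ approximate $s_i^k(J)$ to within $\delta_k$. Among the finitely many games of Step 3, it chooses the first $J'$ such that, for all $j\in\mathcal A_k(i)$,

- $J'_j=J_j$, and
- $s_j^{k-1}(J')$ lies within $\delta_{k-1}$ of the announced approximation, or of the initial memory if $k=1$.

By induction, the true game qualifies. On message histories that never occur, the speaker uses an arbitrary default. By (3), $\|s_i^k(J')-s_i^k(J)\|\le C(2\delta_{k-1})^\alpha$. If $k<K$, the speaker announces a net point nearest to $s_i^k(J')$, which completes the induction. The last speaker knows $x^*_{i_0}$ to within $\delta_K$.

We have $\delta_K\le C'\delta^{\alpha^K}$, with $C'$ independent of $b$ and $\delta$. Taking $\delta$ to be a suitable fixed negative power of $b$ gives $\delta_K<\kappa(\eta/b)^H/4$ for all large $b$. The resulting protocol always finds the value and has messages of $O(\log b)$ bits. This contradicts Lemma 2 for large $b$. ∎

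**Corollary 1.** For every switching digraph with a dwell time and all $n_1,\dots,n_N\ge1$, the following are equivalent.

- (a) The gather–broadcast condition holds.
- (b) The design of Section IV-A solves Problem 1 for every game satisfying Assumption 2.
- (c) Some regular algorithm solves Problem 1 for every game in $\mathcal J$.

*Proof.* Theorem 1 gives (a)⇒(b), Proposition 1 gives (b)⇒(c), and Theorem 2 gives (c)⇒(a). ∎

**Remark 4.** The condition also matters for approximate equilibria. If it holds and the switching times are known, add them to the checkpoints. Then only the registers are carried across switches, and rounding them to $B$ bits gives error $O(2^{-B/n})$ on $\mathcal J$. If it fails, the worst-case error decays at best polynomially in $B$.

### C. Necessity of Dense Probing

We now allow arbitrary memory, but let a player access its cost only by evaluating it, or its derivatives, at *probe* points. Let $Q_i^k(J)$ be the closure of the set of points that player $i$ probes during $[0,t_k)$, and put $Q^k=\bigcup_iQ_i^k$.

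**Definition 2.** A deterministic algorithm is *local* if the following holds for every $k$ and every set $S$ with no incoming edge in $\mathcal G_k$. Suppose that $J_i'=J_i$ near $Q_i^{k-1}(J)$ for all $i$, and near $Q_i^k(J)$ for all $i\in S$. Then the runs on $J$ and $J'$ have the same probes and actions on $[0,t_{k-1})$. For the players in $S$, they also agree on $[0,t_k)$.

Distributed differential equations with unique solutions, driven by gradients at the players' estimates, are local. Indeed, the relevant part of the solution for $J$ also solves the equations for $J'$.

Let $D$ be the minimum of $n-n_S$ over all strongly connected components $S$ of $\mathcal G_1,\dots,\mathcal G_K$. Thus $D\ge1$ exactly when no graph is strongly connected.

**Theorem 3.** Suppose that $D\ge1$. If a local algorithm reaches the NE at time $T$ in every game in $\mathcal J$ from a fixed initial state, then $Q^{K-1}(J)$ contains a $D$-disc for some $J\in\mathcal J$.

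*Proof.* We use a resisting oracle in the sense of [14]. Call $J\in\mathcal J$ *tame* if $F(x)=M(x-x^*)$ near its NE $x^*$. The game with all $\varphi_i=0$ is tame.

Given a tame game, let $U$ be an open ball around $x^*$ inside the unit ball. Choose a smooth $\chi$ with compact support in $U$ that equals one near $x^*$. Define the *shift by $v$* as

$$
J'_j(x)=J_j(x)-\chi(x)(Mv)_j^\top x_j.
$$

For small $v$, this game is in $\mathcal J$, is tame, and has the NE $x^*+v\in U$. If $(Mv)_j=0$ for all $j\in S$, the costs in $S$ do not change. Such $v$ form a subspace $Z_S$ of dimension $n-n_S$.

Suppose that no $Q^{K-1}(J)$ contains a $D$-disc. We show by induction on $k\le K-1$ that some tame game has $x^*\notin Q^k$. This is clear for $k=0$, since $Q^0$ is empty.

For the inductive step, order the strongly connected components $C_1,\dots,C_r$ of $\mathcal G_k$ so that no edge enters $C_1\cup\dots\cup C_l$ for any $l$. We treat them in turn. Suppose that $x^*$ avoids $Q^{k-1}$ and all $Q_i^k$ with $i\in C_1\cup\dots\cup C_{l-1}$. Choose $U$ disjoint from these closed sets.

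Since $\dim Z_{C_l}\ge D$, there are arbitrarily small $v\in Z_{C_l}$ with $x^*+v\notin\bigcup_{i\in C_l}Q_i^k$. Shift by such a $v$. The costs in $C_l$ do not change, and the others change only on a compact subset of $U$. By locality, $Q^{k-1}$ and all $Q_i^k$ with $i\in C_1\cup\dots\cup C_l$ stay the same. The new NE avoids all of them. After $r$ shifts, the inductive step is complete.

Now take a tame game with $x^*\notin Q^{K-1}$, and choose $U$ disjoint from $Q^{K-1}$. Let $S\ne\mathcal V$ be a strongly connected component of $\mathcal G_K$ with no incoming edge. Let $v$ equal $1$ on the coordinates of $S$ and $-(1+n_S)/(n-n_S)$ on the others. Then $v\in Z_S$. A shift by a small multiple of $v$ changes $x_i^*$ for every $i\in S$. By locality, it leaves the actions of these players on $[0,T)$ unchanged. So the algorithm fails on one of the two games. ∎

**Corollary 2.** If $D\ge2$, the algorithm of [1, Theorem 4], started from any fixed initial state, fails to reach the NE at time $T$ in some game in $\mathcal J$.

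*Proof.* On $\mathcal J$, that algorithm is a differential equation that is locally Lipschitz in the state. If some solution does not exist on $[0,T)$, there is nothing to prove. Otherwise the algorithm is local, and $Q^{K-1}$ lies in a union of $N$ compact curves of finite length. Such a union contains no $2$-disc, so Theorem 3 applies. ∎

For instance, take $N\ge4$ scalar players and activate the edges of an undirected ring periodically, one at a time. All hypotheses of [1, Theorem 4] hold on $\mathcal J$, and $D=N-2\ge2$ for every period and every $T$.

## V. Examples

**Example 1 (two acyclic graphs).** Let $\mathcal G_1$ be the path $1\to2\to\dots\to N$, and let $\mathcal G_2$ be its reverse. Then $W_1=\{N\}$ and $W_2=\mathcal V$, so Theorem 1 applies with a single switch. For scalar actions $D=N-1$. Every local algorithm that succeeds on $\mathcal J$ must therefore probe a piece of a hyperplane densely in some game.

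**Example 2 (rotating broadcasters).** Let $N\ge3$. In each epoch, one player transmits to all the others and there are no other edges. The players take turns. Every graph has a directed spanning tree, and any $N$ consecutive graphs have a complete union. However, $|\mathcal A_k(i)|\le2$, so $W_K=\emptyset$. No regular algorithm succeeds on $\mathcal J$, however many turns occur before $T$.

**Example 3 (one absent player).** Let $N\ge3$, with scalar actions. In each epoch, one player is isolated and the others form a complete undirected graph. The isolated player changes at every switch, so any two consecutive graphs have a connected union. Here $D=1$, and Theorem 3 does not exclude probing along curves. Still, $W_K=\emptyset$, and Theorem 2 excludes every regular algorithm.

## VI. Conclusion

For regular algorithms on switching digraphs with a dwell time, the gather–broadcast condition is necessary and sufficient for exact prescribed-time NE seeking. The condition is the same for nearly quadratic strongly monotone games as for all convex games with an NE and locally Hölder partial gradients. Joint connectivity does not imply it, and it does not require any strongly connected graph. We leave open whether Theorem 2 holds when (3) is replaced by continuous dependence on both the incoming memories and the costs.

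## References

[1] Z. Feng and G. Hu, "Prescribed-time fully distributed Nash equilibrium seeking in noncooperative games," arXiv:2009.11649, 2020.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, pp. 4811–4818, 2017.

[3] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, pp. 1077–1092, 2019.

[4] X. He and J. Huang, "Distributed Nash equilibrium seeking with dynamics subject to disturbance of unknown frequencies over jointly strongly connected switching networks," *IEEE Trans. Autom. Control*, vol. 69, pp. 606–613, 2024.

[5] J. I. Poveda, M. Krstić, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Autom. Control*, vol. 68, pp. 1954–1969, 2023.

[6] Y. Zhao, Q. Tao, C. Xian, Z. Li, and Z. Duan, "Prescribed-time distributed Nash equilibrium seeking for noncooperation games," *Automatica*, vol. 151, 110933, 2023.

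[7] S. Qian, "Fully distributed adaptive Nash equilibrium seeking algorithm for constrained noncooperative games with prescribed performance," arXiv:2411.02719, 2024.

[8] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865, 2026.

[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[10] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," in *Proc. IEEE FOCS*, 2016.

[11] E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," *Combinatorica*, vol. 29, 2009.

[12] S. Hart and A. Mas-Colell, "Stochastic uncoupled dynamics and Nash equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[13] R. G. Strongin and Ya. D. Sergeyev, *Global Optimization with Non-Convex Constraints*. Kluwer, 2000.

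[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
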